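# A Short Proof of the Implicit Bias of Stochastic AdaGrad-Norm on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, stochastic AdaGrad-Norm with the cross-entropy loss converges almost surely in direction to the $\mathcal L^2$ max-margin solution. We give a short proof of this theorem under its original assumptions, for every separable data set, step size and initial point. The proof bounds the squared distance from the iterate to a point moving along the max-margin ray. It consists of two elementary inequalities for the loss and one supermartingale recursion. It also strengthens the known best-iterate rate $o(\ln^{-(1-\epsilon)/2}n)$ to the last-iterate rate $O(\ln\ln n/\sqrt{\ln n})$.

## 1 Introduction

When many classifiers fit the training data, the optimizer decides which one is learned. This preference is called its implicit bias. The basic example is logistic regression on separable data, where gradient descent selects the direction of the hard-margin support vector machine (Soudry et al., 2018).

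The paper *The Implicit Bias of Stochastic AdaGrad-Norm on Separable Data*, cited below as [IB], obtains the same conclusion for the adaptive iteration

$$S_n=S_{n-1}+\|\nabla g(\theta_n,\xi_n)\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}\nabla g(\theta_n,\xi_n).\tag{1}$$

Here $g$ is the training loss, and $\nabla g(\theta,\xi_n)$ is an unbiased gradient estimate whose noise need not vanish with the loss. The analysis in [IB] uses twelve lemmas and a separate theorem on convergence of the loss. This suggests a question:

*Does the implicit bias of stochastic AdaGrad-Norm follow from a single distance estimate?*

We show that it does.

**Formulation of the convergence** Let $\theta^*$ be the hard-margin solution defined in Section 2. The main theorem of [IB], its Theorem 4.2, states that $\theta_n/\|\theta_n\|\to\theta^*/\|\theta^*\|$ almost surely. Its Theorem 4.3 adds a rate for the best of the first $n$ iterates. We prove both.

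**Challenges in the analysis** A proof must deal with three facts.

(I) The loss has no minimizer, so there is no fixed limit point from which to measure distance.

(II) The step size depends on the current stochastic gradient, so the update is biased.

(III) The stochastic gradient is assumed bounded only where the loss is small, and the iterates are not known in advance to stay there.

**Related works** The only earlier proof we know under this noise model is that of [IB]. It first establishes $g(\theta_n)\to0$, following Jin et al. (2022). It then studies an angular potential, distinguishing the points of smallest margin from the others, and directions near $\theta^*$ from those far from it. A second potential gives the rate.

The idea of studying a residual $\theta-\theta^*\ln t$ is due to Soudry et al. (2018). Nacson et al. (2019) apply it to mini-batch SGD, and Wang et al. (2021) to momentum methods. These analyses also prove convergence of the loss first. They obtain finer residual bounds than ours for almost every data set, but they restrict the step size and do not cover persistent noise.

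Ji & Telgarsky (2018) use convexity with the comparison point $\theta^*\ln t$, which is part (a) of our Lemma A.1. Part (b) is an elementary relative of their Fenchel–Young bound on the correlation with the max-margin direction. Replacing the AdaGrad step size by a predictable one, and bounding the sum of squared updates by a logarithm, are standard (Ward et al., 2020). Like Wang et al. (2023), we use the previous step size and telescope the differences. Our supermartingale lemma is a special case of the theorem of Robbins & Siegmund (1971).

**Contributions** We compare $\theta_n$ with $\theta^*\ln t_n$, where the random clock $t_n$ advances by a small fixed multiple of the step size. Two observations make this comparison sufficient.

(I) The cost of moving the comparison point is at most half of the decrease supplied by convexity. This holds on all of $\mathbb R^d$, so no analysis of support vectors and no warm-up phase is needed.

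(II) The other half absorbs the error caused by unbounded stochastic gradients. We therefore need no descent lemma and no control of excursions into the region of large loss. Convergence of the loss comes out as a consequence.

## 2 Problem Formulation

Let $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ for $1\le i\le N$, and put $z_i=(2y_i-1)x_i$. The data are assumed linearly separable: some $\theta$ has $z_i^\top\theta>0$ for all $i$. The cross-entropy loss is

$$g(\theta)=\frac1N\sum_{i=1}^N\ell(z_i^\top\theta),\qquad \ell(s)=\ln(1+e^{-s}).$$

It is positive and convex. Since $|\ell'|\le1$, we have $\|\nabla g(\theta)\|\le R:=\max_i\|x_i\|$.

Let $\theta^*$ be the point of least Euclidean norm in the nonempty closed convex set

$$\mathcal P=\{\theta:\ z_i^\top\theta\ge1\text{ for all }i\}.$$

The $\mathcal L^2$ max-margin solution is $\theta^*/\|\theta^*\|$.

In (1), the parameters $\theta_1\in\mathbb R^d$, $\alpha_0>0$ and $S_0\ge0$ are arbitrary. While $S_n=0$, the update is understood to be zero.

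## 3 Stochastic Gradient Setting

The samples $\xi_n$ are independent, and $\mathbb E\,\nabla g(\theta,\xi_n)=\nabla g(\theta)$ for all $n$ and $\theta$. The noise assumption is that of [IB].

**Assumption 3.1.** *For some positive constants $M_0,a,\delta_0,\hat K$ and all $n$ and $\theta$,*

$$\mathbb E\|\nabla g(\theta,\xi_n)\|^2\le M_0\|\nabla g(\theta)\|^2+a,$$

*and $g(\theta)<\delta_0$ implies $\|\nabla g(\theta,\xi_n)\|\le\hat K$ almost surely.*

Write $G_n=\nabla g(\theta_n,\xi_n)$ and $\sigma^2=M_0R^2+a$. Let $\mathbb E_n$ denote expectation given the $\sigma$-field $\mathscr F_n$ generated by $\xi_1,\dots,\xi_{n-1}$. Then, almost surely,

$$\mathbb E_nG_n=\nabla g(\theta_n),\qquad \mathbb E_n\|G_n\|^2\le\sigma^2,\qquad \|G_n\|^2\le\hat K^2+\frac{g(\theta_n)}{\delta_0}\|G_n\|^2.\tag{2}$$

In the last inequality, the first term on the right suffices when $g(\theta_n)<\delta_0$, and the second suffices otherwise.

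**Mini-batch stochastic gradient** The average gradient over a uniformly sampled mini-batch is unbiased and has norm at most $R$. It therefore satisfies Assumption 3.1.

## 4 Main Results

For $S_0>0$, define the step sizes and the clock by

$$\eta_n=\frac{\alpha_0}{\sqrt{S_n}},\qquad t_n=1+\kappa\sum_{k=0}^{n-1}\eta_k,\qquad\text{where }\kappa=\frac1{2N\|\theta^*\|^2}.$$

Our first result locates the trajectory. The implied constants in almost sure bounds may depend on the sample path.

**Theorem 4.1.** *In the setting of Section 2, let Assumption 3.1 hold and let $S_0>0$. Almost surely,*

$$\|\theta_n-\theta^*\ln t_n\|=O\big(\sqrt{\ln n}\,\ln\ln n\big)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\ln t_n}{\ln n}\ge\frac14.$$

The implicit bias follows by normalizing.

**Theorem 4.2.** *In the setting of Section 2, let Assumption 3.1 hold. For every $\theta_1\in\mathbb R^d$, $\alpha_0>0$ and $S_0\ge0$, almost surely $g(\theta_n)\to0$, $\|\theta_n\|\to\infty$, and*

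$$\left\|\frac{\theta_n}{\|\theta_n\|}-\frac{\theta^*}{\|\theta^*\|}\right\|=O\left(\frac{\ln\ln n}{\sqrt{\ln n}}\right).$$

The right side is $o(\ln^{-(1-\epsilon)/2}n)$ for every $\epsilon\in(0,1)$, and the best iterate is at least as good as the last. Thus Theorem 4.2 contains Theorems 4.1, 4.2 and 4.3 of [IB].

**Intuition of the theorem** Consider one step of $\|\theta_n-\theta^*\ln t_n\|^2$. By convexity, the gradient step lowers it in expectation by $2\eta_{n-1}g(\theta_n)$, up to small errors. Advancing the clock costs at most $\eta_{n-1}g(\theta_n)$. The bias of the adaptive step costs at most the same amount, again up to small errors. The loss terms cancel, and the errors accumulate only to order $\ln n$. The iterate therefore stays within roughly $\sqrt{\ln n}$ of a point whose norm has order $\ln n$.

The complete proofs are in Appendix B. By Section 3, they also cover the two mini-batch corollaries of [IB].

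**Corollary 4.1.** *The conclusions of Theorem 4.2 hold for independently and uniformly sampled mini-batches.*

## 5 Example

The exponent $1/2$ in the last-iterate rate cannot be increased under Assumption 3.1. Take the single point $x_1=(1,0)$ with $y_1=1$, so that $\theta^*=(1,0)$. Let $\theta_1=0$ and $S_0=\alpha_0=1$. Set $\nabla g(\theta,\xi_n)=\nabla g(\theta)+(0,\xi_n)$, where the $\xi_n$ are independent uniform signs.

Both $S_n$ and the first coordinate of $\theta_n$ are deterministic, and $n+1\le S_n\le2n+1$. The second coordinate is $W_n=-\sum_{k<n}\xi_k/\sqrt{S_k}$. It is a sum of independent, uniformly bounded terms with total variance of order $\ln n$. By Lindeberg's central limit theorem, $W_n/\sqrt{\operatorname{Var}W_n}$ tends in law to a standard normal.

Since $t_n\le1+n$, Theorem 4.1 gives $\|\theta_n\|\le2\ln n$ eventually, almost surely. The error in direction is then at least $|W_n|/(2\ln n)$. Hence it is not $o(1/\sqrt{\ln n})$, even in probability.

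## 6 Conclusion

For stochastic AdaGrad-Norm with the cross-entropy loss, one recursion for $\|\theta_n-\theta^*\ln t_n\|^2$ gives convergence of the loss, convergence in direction and a last-iterate rate. Over the noise models allowed by Assumption 3.1, this rate is optimal up to the factor $\ln\ln n$.

## References

[IB] *The Implicit Bias of Stochastic AdaGrad-Norm on Separable Data.* Manuscript.

Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

R. Jin, Y. Xing, and X. He. On the convergence of mSGD and AdaGrad for stochastic optimization. arXiv:2201.11204, 2022.

M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

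D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

B. Wang, Q. Meng, H. Zhang, R. Sun, W. Chen, Z.-M. Ma, and T.-Y. Liu. Does momentum change the implicit regularization on separable data? arXiv:2110.03891, 2021.

B. Wang, H. Zhang, Z.-M. Ma, and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 21, 2020.

## A Useful Lemmas

**Lemma A.1.** *For every $\theta\in\mathbb R^d$ and $t\ge1$, the vector $r=\theta-\theta^*\ln t$ satisfies*

$$\text{(a)}\quad-r^\top\nabla g(\theta)\le\frac1t-g(\theta),\qquad\qquad\text{(b)}\quad-r^\top\theta^*\le\frac{t\,g(\theta)}{2\kappa}.$$

**Lemma A.2.** *(Special case of Robbins & Siegmund, 1971.) For $n\ge n_0$, let $V_n,\beta_n,b_n$ be nonnegative, integrable and $\mathscr F_n$-measurable, with*

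$$\mathbb E_nV_{n+1}\le(1+\beta_n)V_n+b_n.$$

*If $\sum_n\mathbb E\beta_n$ and $\sum_n\mathbb Eb_n$ are finite, then $\sup_nV_n<\infty$ almost surely.*

## B Proofs of Lemmas and Theorems

### B.1 Proof of Lemma A.1

(a) Convexity gives $-r^\top\nabla g(\theta)\le g(\theta^*\ln t)-g(\theta)$. Since $z_i^\top\theta^*\ge1$ and $\ln t\ge0$, we have $g(\theta^*\ln t)\le\ell(\ln t)\le1/t$.

(b) Let $m=\min_iz_i^\top\theta$. For small $s>0$, the point $(1-sm)\theta^*+s\theta$ lies in $\mathcal P$, because its inner product with each $z_i$ is at least $(1-sm)+sm=1$. By the minimality of $\theta^*$, the squared norm of this point has nonnegative derivative at $s=0$. That is, $\theta^\top\theta^*\ge m\|\theta^*\|^2$, and so

$$-r^\top\theta^*\le\|\theta^*\|^2(\ln t-m).$$

Bernoulli's inequality $1+tx\le(1+x)^t$, valid for $x\ge0$ and $t\ge1$, gives

$$\ln t-m\le\ln(1+te^{-m})\le t\,\ell(m)\le Nt\,g(\theta).$$

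The claim follows because $N\|\theta^*\|^2=1/(2\kappa)$. $\square$

### B.2 Proof of Lemma A.2

Put $P_n=\prod_{n_0\le k<n}(1+\beta_k)\ge1$. The hypothesis makes $V_n/P_n+\mathbb E_n\sum_{k\ge n}b_k$ a nonnegative supermartingale. By Doob's convergence theorem, it has a finite limit almost surely. Also $\sup_nP_n\le\exp(\sum_k\beta_k)<\infty$ almost surely. Hence $V_n$ is almost surely bounded. $\square$

### B.3 Proof of Theorem 4.1

Set

$$r_n=\theta_n-\theta^*\ln t_n,\qquad\Delta_n=\eta_{n-1}-\eta_n,\qquad\tau_n=\ln\frac{t_{n+1}}{t_n}.$$

The variables $\eta_{n-1}$, $t_n$ and $r_n$ are $\mathscr F_n$-measurable. They are bounded for each fixed $n$, because $\eta_k\le\eta_0$ and $\|\theta_{k+1}-\theta_k\|\le\alpha_0$. All expectations below are therefore finite.

The step sizes do not increase, so $0\le\Delta_n\le\eta_{n-1}$ and $t_n\ge\kappa n\eta_{n-1}$. Consequently

$$0\le\tau_n=\ln\Big(1+\frac{\kappa\eta_n}{t_n}\Big)\le\frac{\kappa\eta_{n-1}}{t_n}\le\frac1n.\tag{3}$$

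**Step 1: The recursion.** Squaring $r_{n+1}=r_n-\eta_nG_n-\tau_n\theta^*$ gives

$$\|r_{n+1}\|^2\le\|r_n\|^2-2\eta_{n-1}r_n^\top G_n-2\tau_nr_n^\top\theta^*+2\Delta_nr_n^\top G_n+2\eta_n^2\|G_n\|^2+\frac{2\|\theta^*\|^2}{n^2}.$$

We bound the three inner products. By (2), Lemma A.1(a) and (3),

$$\mathbb E_n\big[-2\eta_{n-1}r_n^\top G_n\big]\le\frac2{\kappa n}-2\eta_{n-1}g(\theta_n).\tag{4}$$

By Lemma A.1(b) and (3),

$$-2\tau_nr_n^\top\theta^*\le\frac{\tau_nt_n}{\kappa}\,g(\theta_n)\le\eta_{n-1}g(\theta_n).\tag{5}$$

For the third, let $\lambda=\sigma^2/\delta_0$ and use $2r_n^\top G_n\le\lambda\|r_n\|^2+\|G_n\|^2/\lambda$. The last inequality in (2), together with $0\le\Delta_n\le\eta_{n-1}$, gives

$$2\Delta_nr_n^\top G_n\le\Delta_n\Big(\lambda\|r_n\|^2+\frac{\hat K^2}{\lambda}\Big)+\eta_{n-1}g(\theta_n)\frac{\|G_n\|^2}{\sigma^2}.\tag{6}$$

The final term has conditional expectation at most $\eta_{n-1}g(\theta_n)$. On taking $\mathbb E_n$ and adding (4)–(6), the loss terms cancel, and we obtain

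$$\mathbb E_n\|r_{n+1}\|^2\le(1+\beta_n)\|r_n\|^2+c_n,\tag{7}$$

where

$$\beta_n=\lambda\,\mathbb E_n\Delta_n,\qquad c_n=\mathbb E_n\Big[\frac{\hat K^2}{\lambda}\Delta_n+2\eta_n^2\|G_n\|^2\Big]+\frac2{\kappa n}+\frac{2\|\theta^*\|^2}{n^2}.$$

**Step 2: Summing the errors.** Telescoping gives $\sum_n\Delta_n\le\eta_0$, so $\sum_n\mathbb E\beta_n<\infty$. Also, since $1-x\le-\ln x$,

$$\sum_{k=1}^n\eta_k^2\|G_k\|^2=\alpha_0^2\sum_{k=1}^n\Big(1-\frac{S_{k-1}}{S_k}\Big)\le\alpha_0^2\ln\frac{S_n}{S_0}.$$

By Jensen's inequality, the right side has mean at most $\alpha_0^2\ln(1+n\sigma^2/S_0)$. Thus there is a constant $C$ such that $\sum_{k\le n}\mathbb Ec_k\le C\ln n$ for all $n\ge2$.

Let $L_n=\ln n\,(\ln\ln n)^2$ for $n\ge16>e^e$. Grouping the indices into the blocks $e^j\le\ln n<e^{j+1}$, we get

$$\sum_{n\ge16}\frac{\mathbb Ec_n}{L_n}\le\sum_{j\ge1}\frac{Ce^{j+1}}{e^jj^2}<\infty.$$

Since $L_n$ increases, (7) shows that Lemma A.2 applies with $V_n=\|r_n\|^2/L_n$ and $b_n=c_n/L_n$. Hence $\|r_n\|^2=O(L_n)$ almost surely, which is the first claim.

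**Step 3: Growth of the clock.** The variable $Z=S_0+\sum_{k\ge1}k^{-3/2}\|G_k\|^2$ has finite mean by (2), so it is almost surely finite. Since $S_{n-1}\le Zn^{3/2}$,

$$t_n\ge\kappa n\eta_{n-1}\ge\kappa\alpha_0Z^{-1/2}n^{1/4}.$$

This is the second claim. $\square$

### B.4 Proof of Theorem 4.2

First let $S_0>0$. By Theorem 4.1, almost surely $\ln t_n\to\infty$ and $\|r_n\|=o(\ln t_n)$. Therefore $z_i^\top\theta_n\ge\ln t_n-R\|r_n\|\to\infty$ for each $i$, which gives $g(\theta_n)\to0$ and $\|\theta_n\|\to\infty$.

For nonzero vectors $v$ and $w$, the triangle inequality gives $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|w\|$. Taking $v=\theta_n$ and $w=\theta^*\ln t_n$, we conclude that

$$\left\|\frac{\theta_n}{\|\theta_n\|}-\frac{\theta^*}{\|\theta^*\|}\right\|\le\frac{2\|r_n\|}{\|\theta^*\|\ln t_n}=O\left(\frac{\ln\ln n}{\sqrt{\ln n}}\right).$$

Now let $S_0=0$. The iterate stays at $\theta_1$ until the first index $T$ with $\nabla g(\theta_1,\xi_T)\ne0$. Since $\nabla g(\theta_1)^\top\theta^*<0$, we have $\nabla g(\theta_1)\neq0$. By the Cauchy–Schwarz inequality, for every $n$,

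$$\mathbb P\big(\nabla g(\theta_1,\xi_n)\ne0\big)\ge\|\nabla g(\theta_1)\|^2/\sigma^2>0.$$

By independence, $T$ is almost surely finite. On each event $\{T=k\}$, condition on $\xi_1,\dots,\xi_k$. The remaining iterates form a run of (1) from $\theta_{k+1}$ with initial accumulator $S_k>0$, so the first case applies. Shifting the index by $k$ changes none of the conclusions. $\square$
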